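\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\x}{\mathbf x}\newcommand{\bt}{\mathbf t}\newcommand{\w}{\mathbf w}
\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\br}{\mathbf r}\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}\newcommand{\cA}{\mathcal A}\newcommand{\bJ}{\overline J}

\title{A sharp Perron--Frobenius threshold for node and layer centralities of sparse random multiplex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direct extension of eigenvector centrality to the nodes and layers of a multiplex network can have several positive solutions, and it is usually modified by exponents that turn it into a contraction. We locate the threshold at which the unmodified model becomes well posed on random multiplexes. Consider $L$ independent Erd\H os--R\'enyi layers of mean degree $d$ on $n$ nodes, with $n^{\varepsilon}\le L\le n/\varepsilon$. We give an explicit $d_c$ such that, with high probability, the positive solution is unique for $d\ge(1+\varepsilon)d_c$, while for $\varepsilon d_c\le d\le(1-\varepsilon)d_c$ there are at least $n^{\varepsilon/2}$ positive solutions localized on stars. When $L\ge 8n/27$ the threshold is $d_c=1$. The same method shows that the random $3$-uniform hypergraph with edge probability $d/n$, for fixed $d>0$, has with high probability a unique positive $Z$-eigenvector if $d>1/2$, and polynomially many if $d<1/2$.
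\end{abstract}

\section{Introduction}

In a multiplex network it is natural to call a node important if it has important neighbours on important layers, and to call a layer important if it joins important nodes. Tudisco, Arrigo and Gautier \cite{TAG} expressed this principle, for an adjacency tensor $\cA$, through the system
\begin{equation}\label{eq:model}
\sum_{j,\ell}\cA_{ij\ell}\,x_jt_\ell=\mu\,x_i^{\alpha},\qquad
\sum_{i,j}\cA_{ij\ell}\,x_ix_j=\lambda\,t_\ell^{\beta},\qquad \mu,\lambda>0 .
\end{equation}
Taken literally, the principle gives $\alpha=\beta=1$. We call this the \emph{natural model}. It reduces to the Bonacich index when there is one layer, and its solutions are stationary points of the rank-one approximation problem for $\cA$. However, the uniqueness theorem of \cite{TAG} requires $2/\beta<\alpha-1$, and a $2\times2\times2$ example in that paper shows that the natural model can have two positive solutions.

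This leaves open whether the natural model fails on large sparse networks, which are the intended application. Nonlinear Perron--Frobenius theory does not decide the question. It applies when a certain homogeneity matrix has spectral radius at most $1$, and here the radius is $2$.

We answer the question for multiplexes with independent Erd\H os--R\'enyi layers. If the number of layers is between $n^{\varepsilon}$ and $n/\varepsilon$, uniqueness of the positive solution has a sharp threshold $d_c$ in the mean degree of a layer, with
\begin{equation}\label{eq:regimes}
d_c\sim\begin{cases}
\sqrt{2\ln(nL)/\ln\ln n}, & L\ll n\ln\ln n/\ln n,\\[2pt]
\sqrt{8n/(27L)}, & n\ln\ln n/\ln n\ll L\le 8n/27,\\[2pt]
1, & L\ge 8n/27 .
\end{cases}
\end{equation}
Above the threshold there is exactly one positive solution, and the power method started from the uniform vectors finds it. This includes densities at which the layers are disconnected and have bounded mean degree. Just below the threshold there are polynomially many positive solutions, each concentrated on a different star. We also obtain the corresponding threshold for the $Z$-eigenvector centrality of random $3$-uniform hypergraphs. Finally, for $o(\sqrt{\ln n})$ Erd\H os--R\'enyi layers, we show that well-posedness is decided by connectivity of the aggregate graph.

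Section~\ref{sec:back} fixes the notation and Section~\ref{sec:related} discusses earlier work. The results are stated and proved in Section~\ref{sec:main}.

\section{Background}\label{sec:back}

Inequalities between vectors are entrywise. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\one_S$ for the indicator vector of a set $S$. A graph is identified with its adjacency matrix. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The letters $c,C$ denote positive constants that may change from line to line. We set
\[
\Lambda=\frac{\ln n}{\ln\ln n},\qquad D=\frac{2\ln(nL)}{\ln\ln n}.
\]
Note that $\exp(-c\Lambda^{1.1})=n^{-\omega(1)}$, that is, it is eventually smaller than every power of $n$.

\subsection*{The natural model as a fixed point equation}

Let $V_n$ be the set of nodes, $V_L$ the set of layers, $V=V_n\sqcup V_L$ and $N=n+L$. Elements of $V$ are called \emph{vertices}. We regard an unweighted undirected multiplex as a $3$-uniform hypergraph $H$ on $V$, with an edge $\{i,j,\ell\}$ whenever $i$ and $j$ are adjacent in the layer $A^{(\ell)}$. The \emph{codegree} of a pair of vertices is the number of edges containing it. The \emph{link} of a vertex $h$ is the graph of the pairs that form an edge with $h$.

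For $\w=(\x,\bt)\in\mathbb R^V$ and $f\subseteq V$ put $w_f=\prod_{v\in f}w_v$, and define
\[
Q(\w)_v=\sum_{e\in H,\ e\ni v}w_{e\setminus v},\qquad
J(\w)_{uv}=\sum_{h:\,\{u,v,h\}\in H}w_h .
\]
The matrix $J(\w)$ is symmetric and linear in $\w$. Moreover $J(\w)\w=2Q(\w)$, and
\begin{equation}\label{eq:convex}
0\le Q(\w)-Q(\w')\le J(\w)(\w-\w')\qquad\text{if }0\le\w'\le\w .
\end{equation}

Solutions of \eqref{eq:model} are counted up to rescaling $\x$ and $\bt$. For $\alpha=\beta=1$, multiplying $\x$ by $\sqrt{2/(\lambda\mu)}$ and $\bt$ by $1/\mu$ gives a bijection between positive solutions and positive fixed points $\w=Q(\w)$. For such a fixed point, with $P=\sum_{e\in H}w_e$,
\begin{equation}\label{eq:P}
w_v^2=\sum_{e\ni v}w_e\le P,\qquad \|\x\|^2=2P,\qquad\|\bt\|^2=P .
\end{equation}
A set of vertices is \emph{closed} if no edge has exactly two vertices in it. The support of a nonnegative fixed point is closed. As in \cite{TAG}, only positive solutions are admitted as centralities when no node is isolated and no layer is empty.

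\subsection*{Random multiplexes}

From now on each triple $\{i,j,\ell\}$ with $i\ne j$ is an edge independently with probability $p=d/n$. For $\w=(\x,\bt)$ we write
\[
X=\sum_ix_i,\qquad T=\sum_\ell t_\ell,\qquad U=dT,\qquad m(\w)=(X,U),
\]
and we call $m(\w)$ the \emph{mass} of $\w$. Up to terms with $i=j$, the expectation of $J(\w)$ is
\[
\bJ(\w)=p\begin{bmatrix}T\,\one\one^T&X\,\one\one^T\\ X\,\one\one^T&0\end{bmatrix}.
\]
Let $\bu=\one/\sqrt n$ and $\bv=\one/\sqrt L$ be the uniform unit vectors on nodes and on layers.

We use two published inequalities. Let $G$ be a graph on $M$ vertices with independent edges, and let $q$ be the largest edge probability. By \cite[Corollary 3.12 and Remark 3.13]{BvH},
\begin{equation}\label{eq:BvH}
\mathbb P\big(\|G-\E G\|\ge C\sqrt{Mq}+s\big)\le Me^{-s^2/C}\qquad(s\ge0).
\end{equation}
By \cite[Theorem 2.1]{LLV}, with probability at least $1-M^{-2}$, every graph $G'$ obtained from $G$ by deleting the edges at some set of at most $10/q$ vertices satisfies
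\begin{equation}\label{eq:LLV}
\|G'-\E G\|\le C\big(\sqrt{Mq}+\sqrt{\operatorname{maxdeg}G'}\big).
\end{equation}
To pass from sets to vectors $\y\ge0$ we write $\y=\int_0^\infty\one_{\{\y>s\}}\,ds$. Sorting the entries and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cake}
\int_0^\infty|\{\y>s\}|^{1/2}\,ds\le C\sqrt{\ln(2+|\operatorname{supp}\y|)}\;\|\y\| .
\end{equation}

\section{Related works}\label{sec:related}

\subsubsection*{Uniqueness of tensor centralities}
The Perron--Frobenius theorems of \cite{FGH,TAG,GTH} need exponents large enough to make the associated map nonexpansive in a projective metric. Beyond that range there are sufficient conditions based on Birkhoff contraction ratios \cite{GT} and, for stochastic tensors, on ergodicity coefficients \cite{FT}. Both require the fibres of the tensor to be close to one another, which fails for sparse networks. For hypergraphs, the analogue of the natural model is Benson's $Z$-eigenvector centrality \cite{Ben}, which need not be unique either. Conditions for its positivity appear in \cite{PZ}. We know of no earlier threshold theorem for uniqueness in either model.

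\subsubsection*{Sparse random matrices and tensors}
In a single sparse layer, the top eigenvalue results from a competition between the mean degree and the largest star \cite{KS,BBK}. The effect of hubs on eigenvector centrality is studied in \cite{MZN}. This competition explains the first line of \eqref{eq:regimes}, and Lemma~\ref{lem:graph} adapts the arguments of \cite{KS,BBK}. The other two lines come from interactions between layers.

Norms of centred sparse tensors are estimated in \cite{FW,ZZ1} and, more sharply, in \cite{LP,ZZ2}. Such bounds control the dominant solution. They cannot exclude other solutions at bounded $d$, where the norm of the noise is unbounded. We prove the cruder bounds that we need directly. Our construction of localized solutions borrows two familiar ideas: least fixed points of monotone polynomial systems \cite{EY}, and the cavity idea of deleting one edge to restore independence.

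\section{Main results}\label{sec:main}

Let $d_*$ be the positive root of
\begin{equation}\label{eq:dc}
\frac{d}{\sqrt D}+\frac32\Big(\frac{d^2L}{n}\Big)^{1/3}=1,
\end{equation}
and put $d_c=\max\{1,d_*\}$. This gives the asymptotics \eqref{eq:regimes}. A \emph{star} consists of a pair of vertices together with its \emph{leaves}, which are the vertices forming an edge with that pair.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$ and let $n^\varepsilon\le L\le n/\varepsilon$.
\begin{itemize}
\item[(i)] If $d\ge(1+\varepsilon)d_c$, then w.h.p.\ the natural model has exactly one positive solution. After normalization it maximizes $\sum\cA_{ij\ell}x_ix_jt_\ell$ over unit vectors. The power method started from $(\bu,\bv)$ converges to it linearly, with ratio at most $n^{-\varepsilon/3}$.
\item[(ii)] If $\min\{\varepsilon d_c,1+\varepsilon\}\le d\le(1-\varepsilon)d_c$, then w.h.p.\ the natural model has at least $n^{\varepsilon/2}$ positive solutions. Each of these has all but a fraction $o(1)$ of $\|\x\|^2$ and of $\|\bt\|^2$ on a star with $\Theta(\Lambda)$ leaves.
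\end{itemize}
\end{theorem}

A $Z$-eigenvector of a $3$-uniform hypergraph is a nonzero solution of $Q(\w)=\lambda\w$, again counted up to scaling.

\begin{theorem}\label{thm:hyper}
Fix $d>0$, and let each triple of an $n$-element set be an edge independently with probability $d/n$. If $d>1/2$, then w.h.p.\ there is exactly one positive $Z$-eigenvector. If $d<1/2$, then w.h.p.\ there are at least $\sqrt n$ of them.
\end{theorem}

\begin{prop}\label{prop:few}
Let $1\le L=o(\sqrt{\ln n})$ and let $p$ be arbitrary. W.h.p.\ the natural model has exactly one positive solution if the union of the layers is connected, and none otherwise.
\end{prop}

\subsubsection*{An explanatory example}
The following heuristic explains \eqref{eq:dc}. Let node $i$ have a large number $k$ of neighbours in layer $\ell$. On this star alone, $Q$ has a fixed point with $x_i=t_\ell=k^{-1/2}$ and with weight $1/k$ on each leaf. Its mass is about $(X_0,U_0)=(1,d/\sqrt k)$. In the full network, pairs of weighted vertices pass weight to further vertices, and on average the total mass should solve
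\begin{equation}\label{eq:mf}
X=X_0+XU,\qquad U=U_0+\tfrac12bX^2,
\end{equation}
where $b=d^2L/n$. Eliminating $U$ gives $(1-U_0)X-\frac12bX^3=X_0$. For $X_0>0$, maximizing the left side shows that \eqref{eq:mf} has a nonnegative solution exactly when
\begin{equation}\label{eq:disc}
U_0<1\quad\text{and}\quad bX_0^2\le\tfrac8{27}(1-U_0)^3 .
\end{equation}
Taking the largest available star leads to \eqref{eq:dc}. A pair of nodes that is adjacent in many layers has instead $(X_0,U_0)\approx(0,d)$, and it is stable when $d<1$. The proof must show that no other structure does better than these two, and that \eqref{eq:mf} governs the actual random system.

\subsection{Properties of the random multiplex}\label{sec:props}

Until Section~\ref{sec:last} we assume $n^\varepsilon\le L\le n/\varepsilon$ and $d\ge\varepsilon$. Put $b_n=d^2L/n$. It suffices to prove Theorem~\ref{thm:main} along subsequences on which the limits
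\[
a=\lim\frac d{\sqrt D},\quad b=\lim b_n,\quad d_\infty=\lim d,\quad
\theta=\lim\frac{\ln d}{\ln\ln n},\quad\xi=\lim\frac{\ln L}{\ln n}
\]
exist in $[0,\infty]$. Suppose that $d\le\Lambda^{0.6}$, fix $\gamma>0$, and let $k=\lceil\gamma\Lambda/(1-\theta)\rceil$. Chernoff's bound and Stirling's formula give
\begin{equation}\label{eq:tail}
\mathbb P(Y\ge k)\le n^{-\gamma+o(1)},\qquad
\mathbb P\big(\mathrm{Bin}(M,p)=k\big)=n^{-\gamma+o(1)},
\end{equation}
for any sum $Y$ of independent Bernoulli variables with $\E Y=O(d)$ and any $M=\Theta(n)$. Let $\Delta$ be the largest degree in any layer, and let $\eta=\sqrt d\,\ln^3n$.

\begin{lemma}\label{lem:basic}
W.h.p.\ the following hold.
\begin{itemize}
\item[(a)] Every layer lies in $(1+o(1))nd/2$ edges and every node in $(1+o(1))Ld$ edges.
\item[(b)] $\|J(\w)-\bJ(\w)\|\le\eta\|\w\|$ for all $\w$.
\item[(c)] The only closed set with at least $\Lambda^{1.1}$ nodes and at least $\Lambda^{1.1}$ layers is $V$.
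\end{itemize}
If $d\le\Lambda^{0.6}$ and $C_0$ is fixed, then w.h.p.\ also:
\begin{itemize}
\item[(d)] All codegrees are $O(\Lambda)$, and every link has a vertex of degree at least $\varepsilon\Lambda/2$. If $0<a<\infty$, then $\Delta\le(1+o(1))D$.
\item[(e)] A set of $s$ vertices spans at most $4s$ edges if $s\le n^{1/3}$, and at most $s$ edges if $s\le C_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Chernoff's bound gives (a), and it shows that all codegrees are $O(d+\ln n)$.

(b) Take three sets $I,I',I''$. Let $s$ be the largest of their sizes and $s'$ the product of the other two. Apply Bernstein's inequality with a union bound over at most $(N+1)^{3s}$ choices. W.h.p.\ the count $\one_I^TJ(\one_{I''})\one_{I'}$ always differs from its mean by at most $C(\sqrt{ps^2s'\ln n}+s\ln n)$. The codegree bound also limits this difference to $C(d+\ln n)s'$. Since $ps=O(d)$, the smaller of the two bounds is $O(\sqrt{(d+\ln n)\,ss'\ln n})$. Splitting vectors by sign and using \eqref{eq:cake} in each argument, we get $\|J(\w)-\E J(\w)\|\le C\sqrt{d+\ln n}\,\ln^2n\,\|\w\|$. Finally, $\|\E J(\w)-\bJ(\w)\|\le3p\sqrt L\,\|\w\|\le C\sqrt d\,\|\w\|$.

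(c) A set with $i$ nodes and $j$ layers is closed with probability at most
\[
\exp\Big(-p\,ij(n-i)-p\tbinom i2(L-j)\Big).
\]
Let $s=i+j$ if $i\le n/2$, and $s=N-i-j$ otherwise. For $i,j\ge\Lambda^{1.1}$ the probability is at most $\exp(-c\Lambda^{1.1}s)$. There are at most $2N^s$ sets for each $s\ge1$.

(d) The upper bounds follow from \eqref{eq:tail}; note that $\theta=1/2$ when $0<a<\infty$. Every link has at least $cn^\varepsilon$ vertices whose degrees dominate independent $\mathrm{Bin}(\lfloor n/2\rfloor,p)$ variables. By \eqref{eq:tail} with $\gamma=\varepsilon/2$, all of them are below $\varepsilon\Lambda/2$ with probability at most $\exp(-n^{\varepsilon/3})$.

(e) The failure probabilities are at most $\sum_{s\le n^{1/3}}N^s(Cs^2p)^{4s}$ and $C\sum_{s\le C_0}N^sp^{s+1}$, respectively. Both tend to $0$.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $d\le\Lambda^{0.6}$. Let $G$ have $\Theta(n)$ vertices and independent edges of probability at most $2p$. With probability $1-O(n^{-2})$,
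\[
\|G-\E G\|\le\sqrt{\operatorname{maxdeg}G}+O(\Lambda^{0.4}).
\]
\end{lemma}

\begin{proof}
Let $B$ be the set of vertices of degree above $\Lambda^{0.8}$. A given set of $s=\lceil1/p\rceil$ vertices meets $s\Lambda^{0.8}/2$ edges with probability at most $\exp(-s\Lambda^{0.8})$, and there are at most $(Cd)^s$ such sets. Hence $|B|\le1/p$ with probability $1-n^{-\omega(1)}$.

Put $r=\lceil\Lambda^{0.3}\rceil$. If a ball of radius $2$ contains $r$ vertices of $B$, then some tree on at most $2r+1$ vertices has $r$ vertices that each send $\Lambda^{0.8}/2$ edges out of the tree. The expected number of such trees is at most $n(Cd)^{2r+1}\exp(-r\Lambda^{0.8})=n^{-\omega(1)}$. Also, with probability $1-O(n^{-2})$, no two vertices have six common neighbours.

Delete the edges at $B$. By \eqref{eq:LLV}, the remaining graph is within $O(\Lambda^{0.4})$ of $\E G$. The graph induced on $B$ has norm at most $r$. If $M$ is the $B\times B^c$ block of $G$, then the row sums of $MM^T$ are at most $\operatorname{maxdeg}G+5r$. The triangle inequality finishes the proof.
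\end{proof}

For $S\subseteq V$ write $J(\one_S)=G_S+R_S$. Here $G_S$ is the simple graph on $V\setminus S$ whose edges are the pairs lying in the link of some vertex of $S$. Its edges are independent, and $R_S\ge0$. If $d\le\Lambda^{0.6}$ and $|S|\le\ln^{11}n$, then comparing entries shows that $\E G_S-\bJ(\one_S)$ has Frobenius norm $o(1)$. By \eqref{eq:BvH},
\begin{equation}\label{eq:GS}
\mathbb P\big(\|G_S-\bJ(\one_S)\|\ge C\sqrt{d|S|}+s\big)\le Ne^{-s^2/C}.
\end{equation}

\begin{lemma}\label{lem:small}
Let $d\le\Lambda^{0.6}$ and fix $C_0$. W.h.p., $\|J(\y)-\bJ(\y)\|=o(1)$ uniformly over all $\y\ge0$ with $\|\y\|_1\le C_0$ and $\|\y\|\le\Lambda^{-0.6}$.
\end{lemma}

\begin{proof}
The entries of $\y$ below $\ln^{-10}n$ form a vector of norm $O(\ln^{-5}n)$, which is handled by Lemma~\ref{lem:basic}(b). At most $\ln^{11}n$ entries remain. By \eqref{eq:cake}, it suffices to prove
\[
\|J(\one_S)-\bJ(\one_S)\|\le\Lambda^{1/2+o(1)}\sqrt{|S|}\qquad\text{whenever }|S|\le\ln^{11}n .
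\]
For $G_S-\bJ(\one_S)$ this follows from \eqref{eq:GS}, with $s=C\sqrt{|S|\ln n}$ and a union bound.

A nonzero entry of $R_S$ comes from an edge with two vertices in $S$, or from a pair lying in two links of vertices of $S$. W.h.p.\ any two links share at most $\ln^3n$ pairs. Thus $R_S$ is supported on $(\ln n)^{O(1)}$ vertices. For sets $I,I'$ of that size, with $s,s'$ defined for $I,I',S$ as in the proof of Lemma~\ref{lem:basic}(b), parts (d) and (e) of that lemma give
\[
\one_I^TR_S\one_{I'}\le C\min\{s,\Lambda s'\}\le C\sqrt{\Lambda\,|I|\,|I'|\,|S|}.
\]
By \eqref{eq:cake}, $\|R_S\|\le C\sqrt{\Lambda|S|}\,\ln\ln n$.
\end{proof}

\subsection{The delocalized solution}

Put $\sigma=d\sqrt L$ and $\zeta=\eta/\sigma$, so that $\zeta=o(n^{-\varepsilon/3})$.

\begin{lemma}\label{lem:deloc}
W.h.p.\ there is a positive solution with the maximality and convergence properties of Theorem~\ref{thm:main}(i). Every positive fixed point $\w$ satisfies
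\begin{equation}\label{eq:apriori}
\|J(\w)\|=2,\qquad U\le1+o(1),\qquad b_nX^2\le4+o(1),
\end{equation}
and it represents that solution if $\eta\|\w\|\le1/10$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), $\cA=\sigma\,\bu\otimes\bu\otimes\bv+\mathcal E$, where the trilinear form $\mathcal E$ has norm at most $\eta$. Let $\mathcal B$ be the set of pairs of nonnegative unit vectors with $\langle\bu,\x\rangle\ge1/2$ and $\langle\bv,\bt\rangle\ge1/2$. On $\mathcal B$, a step of the power method normalizes the two vectors
\[
\bu+\frac{\mathcal E(\cdot,\x,\bt)}{\sigma\langle\bu,\x\rangle\langle\bv,\bt\rangle},
\qquad
\bv+\frac{\mathcal E(\x,\x,\cdot)}{\sigma\langle\bu,\x\rangle^2}.
\]
It therefore maps $\mathcal B$ into itself with Lipschitz constant $O(\zeta)$, and $\mathcal B$ contains exactly one solution. The support of this solution is closed and has at least $n/4$ nodes and $L/4$ layers, so the solution is positive by Lemma~\ref{lem:basic}(c). The cubic form has a nonnegative maximizer over unit vectors. This maximizer is a solution, and it lies in $\mathcal B$ because its value is at least $\sigma-\eta$.

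Now let $\w$ be any positive fixed point. Then $\w$ is a positive eigenvector of $J(\w)$ with eigenvalue $2$, and $\x$ is a positive eigenvector of $\sum_\ell t_\ell A^{(\ell)}$ with eigenvalue $1$. These eigenvalues are thus the norms of the two matrices. Test the second matrix on $\bu$, and the first on the pair $(\bu,0)$, $(0,\bv)$. With Lemma~\ref{lem:basic}(a) this gives \eqref{eq:apriori}. Finally,
\[
\|\x\|^2=\sum_\ell t_\ell\,\x^TA^{(\ell)}\x\le U\langle\bu,\x\rangle^2+\eta\|\bt\|\,\|\x\|^2 .
\]
If $\eta\|\w\|\le1/10$, it follows that $\langle\bu,\x\rangle^2\ge0.8\|\x\|^2$. The layer equation then gives $\bt/\|\bt\|=\bv+O(\zeta)$, so the normalized pair lies in $\mathcal B$.
\end{proof}

\subsection{How mass spreads}

When $b<\infty$, let
\[
\Phi(X,U)=\big(XU,\tfrac12bX^2\big),\qquad\Phi_{m_0}(m)=m_0+\Phi(m).
\]
For $m_0\ge0$ the iterates $\Phi_{m_0}^R(0)$ increase with $R$. If they are bounded, they converge to the least nonnegative solution of \eqref{eq:mf}. For $K\subseteq V$, let $K^+$ consist of $K$ and all vertices that form an edge with two vertices of $K$.

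\begin{lemma}\label{lem:growth}
Suppose $a,b<\infty$, and fix $C_0$ and $R$. With probability $1-n^{-\omega(1)}$, the following holds uniformly in $K$ and $\w$. Let $|K|\le C_0$ and $|K^+|\le C_0\Lambda$. Let $\w\ge0$ satisfy
\[
\|\w\|^2\le C_0/\Lambda,\qquad m(\w)\le(C_0,C_0),\qquad w_v\ge Q(\w)_v\quad(v\notin K).
\]
Then $m(\w)\ge\Phi_{m_0}^R(0)-o(1)$, where $m_0$ is the mass of the restriction of $\w$ to $K^+$.
\end{lemma}

\begin{proof}
Here $d=O(\sqrt\Lambda)$. Fix $K$ and expose the triples with at least two vertices in $K$. They determine $K^+$, and each of them contains a node of $K$. Let $Z_0$ be $K^+$ without the nodes of $K$.

Restrict $\w$ to $Z_0$, replace the node weights above $\Lambda^{-0.9}$ by $0$, and round all weights down to multiples of $\Lambda^{-2}$. Call the result $\z$. The large node weights sum to at most $\Lambda^{0.9}\|\w\|^2$, so $m(\z)=m_0-o(1)$. There are only $\Lambda^{O(\Lambda)}=n^{O(1)}$ possible vectors $\z$, and $n^{O(1)}$ sets $K$. It therefore suffices to treat a fixed $K$ and a fixed $\z$.

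Put $Z_{-1}=\emptyset$. At step $r=0,\dots,R$, expose the triples that avoid the nodes of $K$ and have exactly two vertices in $Z_r$, not both in $Z_{r-1}$. No triple is exposed twice. For each edge found, add the product of the weights of these two vertices to the weight of the third vertex. Adding the third vertices to $Z_r$ gives $Z_{r+1}$. By induction, every $\w\ge\z$ as in the statement dominates all the weights so constructed.

With probability $1-n^{-\omega(1)}$, every $Z_r$ has size $(\ln n)^{O(1)}$ and no vertex receives more than $\ln\ln n$ contributions. The first claim is Chernoff's bound, and the second fails with probability at most $N(|Z_r|^2p)^{\ln\ln n}$. On this event, node weights stay below $\Lambda^{-0.9}$ and layer weights stay $O(\Lambda^{-1/2})$. Hence one edge adds $O(\Lambda^{-1.3})$ to either coordinate of the mass.

Let $m^{(r)}$ be the mass on $Z_r$, with $m^{(-1)}=0$. Given the earlier steps, the increment $m^{(r+1)}-m^{(r)}$ is a sum of independent terms, with mean $\Phi(m^{(r)})-\Phi(m^{(r-1)})+o(1)$ and variance $O(\Lambda^{-1.3})$. By Bernstein's inequality, it deviates from its mean by more than $\Lambda^{-0.1}$ with probability at most $\exp(-c\Lambda^{1.1})$. Summing the increments gives $m^{(r+1)}=m_0+\Phi(m^{(r)})+o(1)$, and the claim follows.
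\end{proof}

\subsection{Uniqueness above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The hypothesis gives
\begin{equation}\label{eq:super}
d_\infty>1,\qquad a+\tfrac32b^{1/3}>1 .
\end{equation}
By Lemma~\ref{lem:deloc}, we must exclude positive fixed points with $\eta\|\w\|>1/10$.

\emph{Step 1: the case $a>1$.} W.h.p.\ $\|A^{(\ell)}-p\one\one^T\|\le(1-c)d$ for every $\ell$. For $d\le\Lambda^{0.6}$ this follows from Lemmas~\ref{lem:basic}(d) and~\ref{lem:graph}, and for larger $d$ from \eqref{eq:BvH}. Thus every positive fixed point satisfies
\[
\|\x\|^2\le U\big(X^2/n+(1-c)\|\x\|^2\big).
\]
By \eqref{eq:apriori}, $\|\x\|^2\le CX^2/n\le C/\sigma^2$. So $\eta\|\w\|=O(\zeta)$, as required.

From now on $a\le1$, and hence $b>0$. Suppose that $\w$ is a positive fixed point with $\eta\|\w\|>1/10$. Then $P\ge\ln^{-7}n$. By \eqref{eq:apriori}, the quantities $X$, $U$ and $\|\w\|_1$ are bounded by a constant $C_1$. Since $J(\w)$ dominates $w_h$ times the link of $h$, Lemma~\ref{lem:basic}(d) and \eqref{eq:apriori} also give
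\begin{equation}\label{eq:sup}
\|\w\|_\infty\le C\Lambda^{-1/2}.
\end{equation}

\emph{Step 2: $\w$ is carried by a bounded number of stars.} Fix a small $\delta>0$. The constants $C$ below do not depend on $\delta$. Let $K=\{v:w_v\ge\delta\sqrt P\}$, so that $|K|\le3/\delta^2$. We estimate the contributions of several kinds of edges to $P=\sum_ew_e$.

Let $\w'$ keep the entries of $\w$ below $n^{-1/4}$. Then $\|\w'\|\le Cn^{-1/8}$. The edges containing such an entry contribute at most
\[
\w^TJ(\w')\w\le Cp+3\eta\|\w'\|P=o(P).
\]
The other vertices number $O(n^{1/4})$. Applying Lemma~\ref{lem:basic}(e) to their level sets shows that the edges among them satisfy $\sum_e\min_{v\in e}w_v\le4\|\w\|_1$. By \eqref{eq:P}, an edge with at most one vertex in $K$ has $w_e\le\delta P\min_{v\in e}w_v$. All edges with at most one vertex in $K$ therefore contribute at most $C\delta P$. In particular $K\ne\emptyset$, and \eqref{eq:sup} gives $P\le C/(\delta^2\Lambda)$.

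Call $v\in K^+\setminus K$ \emph{simple} if it forms an edge with exactly one pair from $K$. At most $|K|$ vertices of $K^+\setminus K$ are not simple, since otherwise $2|K|+1$ vertices would span $2|K|+2$ edges. The edges inside $K$, and those joining a pair from $K$ to a nonsimple vertex, are thus bounded in number. Each contributes at most $P^{3/2}=o(P)$.

Let $P_1$ be the contribution of the edges joining a pair from $K$ to a simple layer, and $P_2$ that of the edges joining a pair from $K$ to a simple node. We have shown that
\begin{equation}\label{eq:P12}
P_1+P_2\ge(1-C\delta)P .
\end{equation}

\emph{Step 3: the stars have large mass.} Let $m_0=(X_0,U_0)$ be the mass of $\w$ on $K^+$, and put $T_0=U_0/d$. By \eqref{eq:P}, $P_1\le PT_0$. Put $\rho=1-P_1/P\ge1-T_0$. The edges counted by $P_1$ contain no layer of $K$, so $t_\ell^2\le\rho P$ for every layer $\ell\in K$. Hence
\[
\rho-C\delta\le P_2/P\le\sqrt\rho\,X_0\le\tfrac12(\rho+X_0^2),
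\]
which gives $X_0^2\ge1-T_0-C\delta$.

If $a>0$, then $d\to\infty$ and $P_1=o(P)$. The Cauchy--Schwarz inequality and \eqref{eq:P} give, with subscripts denoting restriction,
\[
(1-C\delta)P\le P_2\le\sqrt\Delta\,\|\x_{V\setminus K}\|\,\|\x_K\|\,\|\bt_K\|\le\sqrt\Delta\,P\,T_0 .
\]
So $U_0\ge(1-C\delta)d/\sqrt\Delta$. Using Lemma~\ref{lem:basic}(d), we obtain in all cases, for large $n$,
\begin{equation}\label{eq:seed}
X_0^2\ge1-U_0/d_\infty-C\delta,\qquad a-C\delta\le U_0\le1+\delta .
\end{equation}

\emph{Step 4: this mass cannot be sustained.} If $b=\infty$, then $X=o(1)$ by \eqref{eq:apriori}. This contradicts \eqref{eq:seed} for small $\delta$, because $d_\infty>1$.

Let $b<\infty$, and let $\mathcal M_\delta$ be the compact set of $m_0\in[0,C_1]^2$ satisfying \eqref{eq:seed}. Every $m_0\in\mathcal M_0$ has $X_0>0$, and we claim that it violates \eqref{eq:disc}. If $d_\infty=\infty$, then $X_0\ge1$ and $U_0\ge a$, so \eqref{eq:disc} would give $b\le\frac8{27}(1-a)^3$. If $d_\infty<\infty$, then $a=0$ and $X_0^2\ge1-U_0$, so \eqref{eq:disc} would give $b\le\frac8{27}$. Both conclusions contradict \eqref{eq:super}.

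The iterates $\Phi^R_{m_0}(0)$ are therefore unbounded for every $m_0\in\mathcal M_0$. By compactness and monotonicity in $R$, there are $R$ and $\delta>0$, independent of $n$, such that $\Phi^R_{m_0}(0)\notin[0,C_1+1]^2$ for all $m_0\in\mathcal M_\delta$. Use this $\delta$ in Step 2. Then $|K^+|=O(\Lambda)$ and $\|\w\|^2=O(1/\Lambda)$, so Lemma~\ref{lem:growth} applies. It contradicts $X,U\le C_1$.
\end{proof}

\subsection{Localized solutions below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Now $a,b<\infty$, so $d=O(\sqrt\Lambda)$. Put
\[
\gamma=\frac{1+\xi}{1+\varepsilon/2}>1,\qquad k=\Big\lceil\frac{\gamma\Lambda}{1-\theta}\Big\rceil,\qquad
a'=\lim\frac d{\sqrt k}=a\sqrt{1+\varepsilon/2}.
\]
One of the following cases holds.
\begin{itemize}
\item[(A)] $a'+\frac32b^{1/3}<1$.
\item[(B)] $d_\infty<1$ and $b\ge8/27$. In this case $L=\Theta(n)$.
\end{itemize}
Indeed, $d\le(1-\varepsilon)d_*$ implies $a'+\frac32b^{1/3}\le\sqrt{1+\varepsilon/2}\,(1-\varepsilon)^{2/3}<1$. Otherwise $d\le1-\varepsilon$ and $a'=0$, and then the failure of (A) gives (B).

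A \emph{hub} is a pair of codegree exactly $k$ that consists of a node and a layer in case (A), and of two nodes in case (B). By \eqref{eq:tail}, the expected number of hubs is $n^{1+\xi-\gamma+o(1)}$, and $1+\xi-\gamma>\varepsilon/2$. Two pairs lie in at most one common triple. Conditioning on that triple shows that the probability that both are hubs is at most $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, the number of hubs is asymptotic to its mean in probability.

Condition on $K=\{h_1,h_2\}$ being a hub with a given set $S$ of leaves. The triples not containing $K$ remain independent. We will show that w.h.p.\ there is a nonnegative fixed point with these properties:
\begin{itemize}
\item it has order $\Lambda^{-1/2}$ on $K$;
\item outside $K$ it is within $\Lambda^{-0.6}$ of $w_{h_1}w_{h_2}\one_S$ in Euclidean norm;
\item its support has at least $\Lambda^{1.1}$ nodes and at least $\Lambda^{1.1}$ layers.
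\end{itemize}
This suffices. By Markov's inequality, w.h.p.\ all but a vanishing fraction of the hubs then carry such a fixed point. These fixed points are distinct, and they are positive by Lemma~\ref{lem:basic}(c).

\emph{Step 1: the comparison system.} Let $\bar s=(1+\kappa)/\sqrt k$, where $\kappa>0$ is a small constant. For $\tau\in[0,1]$ let
\[
\w^\circ(\tau)=\tau\bar s\,\one_K+\tau^2\bar s^2\,\one_S .
\]
Its mass converges, uniformly in $\tau$, to
\[
m_0(\tau)=\begin{cases}\big(\tau^2(1+\kappa)^2,\ \tau(1+\kappa)a'\big)&\text{in case (A)},\\
\big(0,\ \tau^2(1+\kappa)^2d_\infty\big)&\text{in case (B)}.\end{cases}
\]
Choose $\kappa$ so that $1+\kappa<\sqrt\gamma$ and $m_0(1)=(X_0,U_0)$ satisfies \eqref{eq:disc} strictly. Then $\Phi_{m_0(\tau)}$ has a least fixed point $m^*(\tau)\le m^*(1)=(X^*,U^*)$. The function $(1-U_0)X-\frac12bX^3$ has positive derivative at $X^*$, which means that $U^*+b(X^*)^2<1$.

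Fix $\bar m=(\bar X,\bar U)$, strictly larger than $m^*(1)$ in both coordinates, with $\bar U+b\bar X^2<1$. The Jacobian of $\Phi$ at $\bar m$ has spectral radius $\bar\rho<1$, namely the positive root of $\rho^2=\bar U\rho+b\bar X^2$. Hence there is a positive vector $\psi=(\psi_1,\psi_2)$ such that $\Phi$ has Lipschitz constant $1-c_1<1$ on the box $[0,\bar m]$, for the norm $|m|_\psi=\psi_1|X|+\psi_2|U|$.

Let $V'=V\setminus K$, and let a prime on a matrix denote its principal submatrix on $V'$. Define the deterministic sets
\[
\mathcal W_\tau=\big\{\w=\w^\circ(\tau)+\y:\ \y\ge0,\ \y_K=0,\ \|\y\|\le\Lambda^{-0.6},\ m(\w)\le\bar m\big\}.
\]
Let $\br\ge0$ be the restriction of $Q(\w^\circ(1))-\w^\circ(1)$ to $V'$.

\emph{Step 2: stability.} We claim that, for some $c_2>0$, w.h.p.
\begin{equation}\label{eq:good}
\|\br\|\le\Lambda^{-0.7},\qquad\|J'(\w)\|\le1-c_2\quad\text{for all }\tau\in[0,1]\text{ and }\w\in\mathcal W_\tau .
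\end{equation}
The vector $\br$ is generated by $2k$ pairs of weight $O(\Lambda^{-3/2})$ and at most $k^2$ pairs of weight $O(\Lambda^{-2})$. Thus $\E\|\br\|^2=O(d\Lambda^{-2})=O(\Lambda^{-3/2})$, and Markov's inequality gives the first bound.

For the second bound, note that $\|\bJ'(\w)\|\le\bar\rho+o(1)$. Split $J'(\w)-\bJ'(\w)$ into the terms coming from $\y$, from $S$ and from $K$. The term from $\y$ involves only triples avoiding $K$, whose law is unaffected by the conditioning. It is $o(1)$ by Lemma~\ref{lem:small}.

For the other two terms, first moment estimates and Chernoff's bound show that w.h.p.:
\begin{itemize}
\item the only edges inside $K\cup S$ are those of the star;
\item no vertex outside $K\cup S$ forms an edge with two different pairs of leaves;
\item each leaf lies in $O(kd+\ln n)$ edges with another leaf;
\item for $I=K$ and for $I=S$, the restriction of $R_I$ to $V'\setminus I$ is the adjacency matrix of a matching.
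\end{itemize}
The last property, for instance, fails with probability $O(N^2(kp)^3+N^3(kp)^4)$. Bounding the block of $R'_S$ with rows in $S$ by its row and column sums gives $\|R'_S\|=O(\sqrt{kd+\ln n})$. Together with \eqref{eq:GS}, this shows that the term from $S$ has norm $O(\bar s^2\sqrt{kd+\ln n})=o(1)$.

The term from $K$ equals $\tau\bar sM+o(1)$, where $M=G_K-\E G_K$. By \eqref{eq:tail}, w.h.p.\ $\operatorname{maxdeg}G_K\le(1+o(1))k/\gamma$. Lemma~\ref{lem:graph} then gives $\bar s\|M\|\le(1+\kappa)/\sqrt\gamma+o(1)$. Let $\Pi$ be the orthogonal projection onto the vectors on $V'$ that are constant on nodes and constant on layers. Since $\E\|M\Pi\|^2=O(d)$, w.h.p.\ $\bar s\|M\Pi\|=o(1)$. Also $\bJ'=\Pi\bJ'\Pi$. Up to $o(1)$, the matrices $\bJ'(\w)$ and $\tau\bar sM$ therefore act on orthogonal subspaces, and
\[
\|J'(\w)\|\le\max\{\bar\rho,(1+\kappa)/\sqrt\gamma\}+o(1).
\]
This proves \eqref{eq:good}. Let $\mathcal G$ be the event \eqref{eq:good}. It is preserved when an edge outside the star is deleted.

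\emph{Step 3: a stopped solution.} Prescribe values $s=(s_1,s_2)\ge0$ on $K$, and iterate $Q$ on $V'$ starting from zero. The limit $\w[s]$ is the least solution, possibly infinite, of $w_v=Q(\w)_v$ for $v\in V'$. Its entries are power series in $s$ with nonnegative coefficients. The same holds for its difference from the first iterate, which equals $s_1s_2\one_S$ on $V'$.

Write $\w(\tau)=\w[\tau\bar s,\tau\bar s]$. The values of $\tau$ with $\w(\tau)\in\mathcal W_\tau$ form a closed interval $[0,\hat\tau]$. Put $\hat\w(H)=\w(\hat\tau)$ for $H\in\mathcal G$, and $\hat\w(H)=0$ otherwise. Let $\hat m=m(\hat\w)$. We claim that, on $\mathcal G$,
\begin{equation}\label{eq:stop}
\hat\tau=1\quad\text{if }\hat m<\bar m\text{ in both coordinates.}
\end{equation}
By \eqref{eq:convex}, the vector $\y=\hat\w-\w^\circ(\hat\tau)$ satisfies $\y\le\br+J'(\hat\w)\y$ on $V'$. So $\|\y\|\le\Lambda^{-0.7}/c_2$, and the norm constraint in $\mathcal W_{\hat\tau}$ is slack. Let $\phi=(I-J'(\hat\w))^{-1}\one>0$, extended by zero on $K$. For small $\nu>0$ we have, on $V'$,
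\[
Q(\hat\w+\nu\phi)=\hat\w+\nu(\phi-\one)+O(\nu^2)<\hat\w+\nu\phi .
\]
This strict inequality survives a small increase of the values on $K$. Hence $\w(\tau)\le\hat\w+\nu\phi$ on $V'$ for $\tau$ slightly above $\hat\tau$. As $\nu$ is arbitrarily small, \eqref{eq:stop} follows.

\emph{Step 4: deleting one edge.} We next prove
\begin{equation}\label{eq:cavity}
\E\Big[\one_{\mathcal G}\;\psi\cdot\big(\hat m-m_0(\hat\tau)-\Phi(\hat m)\big)\Big]\le o(1).
\end{equation}
Let $H\in\mathcal G$ and $\w=\hat\w(H)$. The mass of $\w$ is that of $\w^\circ(\hat\tau)$ plus the contributions that the edges outside the star make to $Q(\w)$ on $V'$. Take such an edge $e=\{i,j,\ell\}$, and let $\mathbf f$ be its contribution, so $f_v=w_{e\setminus v}$ for $v\in e\setminus K$.

Let $\w'$ be the least solution for $H-e$ with the same values on $K$. Then $\w^\circ(\hat\tau)\le\w'\le\w$, so $\w'\in\mathcal W_{\hat\tau}$. The stopping time for $H-e$ is therefore at least $\hat\tau$, and
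\begin{equation}\label{eq:mono}
\w'\le\hat\w(H-e).
\end{equation}
By \eqref{eq:convex}, $\w-\w'\le J'(\w)(\w-\w')+\mathbf f$ on $V'$. Thus $\|\w-\w'\|\le\|\mathbf f\|/c_2$.

Suppose first that $i,j\notin K$. Then $\psi\cdot m(\mathbf f)$ is at most
\[
g_e(\w)=\psi_1(x_i+x_j)t_\ell+\psi_2\,d\,x_ix_j ,
\]
and $\|\mathbf f\|\le Cg_e(\w)$. Moreover $t_\ell+dx_i+dx_j=O(\Lambda^{-0.1})$, so
\[
g_e(\w)-g_e(\w')\le C(t_\ell+dx_i+dx_j)\|\w-\w'\|=o(g_e(\w)).
\]
Hence $\psi\cdot m(\mathbf f)\le(1+o(1))g_e(\w')$.

Suppose next that $i\in K$. Then $j,\ell\notin K$ and $\|\w-\w'\|\le C\bar s(x_j+t_\ell)$. Since $\bar s=o(1)$, this implies $\|\w-\w'\|\le C\bar s(x'_j+t'_\ell)$. Using $d\bar s=O(1)$, we obtain
\[
\psi\cdot m(\mathbf f)\le C\bar s(t_\ell+dx_j)\le g_e(\w'),\qquad\text{where now }g_e(\w)=C'\bar s(t_\ell+dx_j)
\]
for a suitable constant $C'$.

In both cases $g_e$ is increasing, so by \eqref{eq:mono} we may replace $\w'$ by $\hat\w(H-e)$. By independence,
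\[
\E\big[\one_{\{e\in H\}}\,g_e(\hat\w(H-e))\big]\le\frac p{1-p}\,\E\,g_e(\hat\w(H)).
\]
The sum of $p\,g_e(\hat\w)$ over all triples of the first kind is at most $\psi\cdot\Phi(\hat m)+o(1)$. Over all triples of the second kind it is at most $C\bar s(\bar U+b_n\bar X)=o(1)$. This proves \eqref{eq:cavity}.

\emph{Step 5: the solution does not stop early.} On $\mathcal G$, Lemma~\ref{lem:growth} applies to $\hat\w$. The lemma remains valid under our conditioning, because $K$ is a hub with probability $n^{-O(1)}$ and all choices of $S$ are symmetric. The iterates $\Phi^R_{m_0(\tau)}(0)$ converge to $m^*(\tau)$ uniformly in $\tau$. So the negative part of $\hat m-m^*(\hat\tau)$ tends to $0$ in probability. Since $m^*(\tau)=m_0(\tau)+\Phi(m^*(\tau))$, the Lipschitz bound of Step 1 gives
\[
\psi\cdot\big(\hat m-m_0(\hat\tau)-\Phi(\hat m)\big)\ge c_1\,|\hat m-m^*(\hat\tau)|_\psi-2\,\big|(\hat m-m^*(\hat\tau))_-\big|_\psi .
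\]
All terms are bounded, so \eqref{eq:cavity} forces $\hat m-m^*(\hat\tau)\to0$ in probability. As $m^*(\hat\tau)\le m^*(1)<\bar m$, claim \eqref{eq:stop} yields $\hat\tau=1$ w.h.p.

\emph{Step 6: the two equations on $K$.} By Step 5 and the power series property, $\w[s]$ is finite and continuous on the square $[(1-\kappa)/\sqrt k,(1+\kappa)/\sqrt k]^2$. On $V'$ it is within $\Lambda^{-0.6}$ of $s_1s_2\one_S$. By Step 2, the links of $h_1$ and $h_2$ have norm $O(\sqrt\Lambda)$, and the only edges inside $K\cup S$ are those of the star. Therefore, uniformly on the square,
\[
\frac{Q(\w[s])_{h_1}}{s_1}=ks_2^2+o(1),\qquad
\frac{Q(\w[s])_{h_2}}{s_2}=ks_1^2+o(1).
\]
By the Poincar\'e--Miranda theorem, both ratios equal $1$ at some $s$. For this $s$, the vector $\w[s]$ is a fixed point of $Q$.

\emph{Step 7: the support.} The support of this fixed point is closed and contains $K\cup S$. Each stage below exposes new triples, and each count holds w.h.p.\ by Chernoff's bound.

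In case (A) with $b>0$, the pairs of leaves put at least $c\Lambda^2Lp\ge c\Lambda^{3/2}$ layers into the support. The pairs made of a leaf and one of these layers then add at least $c\Lambda^{5/2}$ nodes.

In case (B), the pairs made of $h_1$ and a leaf add at least $c\Lambda$ nodes. These nodes add at least $c\Lambda^2$ further nodes together with the leaves, and at least $c\Lambda^2$ layers together with each other.

In case (A) with $b=0$, the lower bound on $d$ in the theorem gives $d_\infty>1$, since $d\ge\varepsilon d_*$ would imply $a>0$. So the layer in $K$, restricted to the nodes outside $K\cup S$, has w.h.p.\ a component with at least $cn$ nodes. W.h.p.\ some leaf is adjacent to this component, which then lies in the support. W.h.p.\ every other layer has an edge inside the component, so all layers lie in the support.

In every case the support has at least $\Lambda^{1.1}$ nodes and at least $\Lambda^{1.1}$ layers.
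\end{proof}

\subsection{Hypergraphs, and multiplexes with few layers}\label{sec:last}

\begin{proof}[Proof of Theorem~\ref{thm:hyper}]
Positive $Z$-eigenvectors again correspond to positive fixed points of $Q$. The preceding proofs apply with a single class of vertices, all treated as nodes, with $\theta=0$ and
\[
m(\w)=X=\sum_vw_v,\qquad\bJ(\w)=pX\one\one^T,\qquad\Phi(X)=\tfrac12dX^2,\qquad\sigma=d\sqrt n .
\]
We list the places where the computations change.

In Lemma~\ref{lem:basic}, every vertex lies in $(1+o(1))nd/2$ edges. A set of size $s\ge\Lambda^{1.1}$ is closed with probability at most $\exp(-p\binom s2(n-s))\le\exp(-c\Lambda^{1.1}\min\{s,n-s\})$, which gives (c). In Lemma~\ref{lem:deloc}, testing $J(\w)$ on $\bu$ gives $dX\le2+o(1)$. Hence
\[
\|\w\|^2=\tfrac12\w^TJ(\w)\w\le(1+o(1))\langle\bu,\w\rangle^2+\eta\|\w\|^3,
\]
and the same conclusion follows. In Lemma~\ref{lem:growth}, all of $K$ is left out of $Z_0$, and all weights stay below $\Lambda^{-0.9}$.

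For uniqueness, Step 1 reduces to \eqref{eq:sup} and the bound on $X$, and Step 2 is unchanged. The edge joining a pair from $K$ to a simple vertex $v$ has $w_e\le Pw_v$. So \eqref{eq:P12} gives $X_0\ge1-C\delta$ directly. If $d>1/2$, the equation $X=X_0+\frac12dX^2$ has no real solution for $X_0\ge1$, and Step 4 gives the contradiction.

For $d<1/2$, let the hubs be all pairs of codegree $k=\lceil5\Lambda/4\rceil$. W.h.p.\ there are $n^{3/4+o(1)}$ of them. Here $m_0(\tau)=\tau^2(1+\kappa)^2$, and we choose $\kappa$ with $2d(1+\kappa)^2<1$ and $(1+\kappa)^2<5/4$. The least fixed point satisfies $dX^*<1$, so we can take $\bar X>X^*$ with $\bar\rho=d\bar X<1$. In Step 4, let $g_e(\w)=\sum_{v\in e}w_{e\setminus v}$ for every triple. The argument for triples of the first kind covers all of them, because $\|\w\|_\infty=o(1)$. In Step 7, the pairs of leaves put at least $c\Lambda^2$ vertices into the support. The other steps are unchanged.
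\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
If $Ld\le\frac12\ln n$, then w.h.p.\ some node lies in no edge. The union of the layers is then disconnected, and there is no positive solution.

Otherwise $d/\sqrt{\ln n}\to\infty$, and \eqref{eq:BvH} gives $\max_\ell\|A^{(\ell)}-d\,\bu\bu^T\|=o(d)$ w.h.p. The form $\mathcal E$ in the proof of Lemma~\ref{lem:deloc} then has norm $o(\sigma)$, so $\mathcal B$ contains exactly one solution. For every nonzero $\bt\ge0$, the top eigenvalue of $\sum_\ell t_\ell A^{(\ell)}$ is simple, with unit eigenvector $\bu+o(1)$. Hence every positive solution lies in $\mathcal B$ after normalization.

For the solution in $\mathcal B$, the vector $\x$ is this top eigenvector. Also $\bt>0$, because $\x^TA^{(\ell)}\x=(1+o(1))d$ for each $\ell$. A symmetric nonnegative matrix with a simple top eigenvalue has a positive eigenvector exactly when it is irreducible. Here that means that the union of the layers is connected.
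\end{proof}

\section{Conclusions and future work}

On Erd\H os--R\'enyi multiplexes with $n^\varepsilon\le L\le n/\varepsilon$, the exponents of \cite{TAG} are not needed for well-posedness once the mean degree of a layer exceeds $(1+\varepsilon)d_c$. Just below $d_c$, large stars sustain positive solutions of their own, and the natural model no longer defines a single ranking. These statements are asymptotic. Several error terms decay only like small powers of $\ln n$, so the transition may be broad in networks of practical size.

The results do not cover the critical window, the densities below the range of Theorem~\ref{thm:main}(ii), or the numbers of layers outside the ranges of Theorem~\ref{thm:main} and Proposition~\ref{prop:few}. We also do not know whether, above $d_c$, the power method converges from every positive starting point. For applications, the most useful next step would be to find the threshold for layers with heterogeneous degrees or correlated edges.

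\end{document}
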